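# The Capacity of the Unsourced A-channel for All but Finitely Many Parameters, with Results on Per-User Error and Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unsourced A-channel, $K$ users send words from one $q$-ary codebook, and the receiver learns only which symbols occur at each position. We determine the capacity exactly for all but finitely many pairs $(K,q)$. Once $K$ exceeds an absolute constant, which we do not compute, every optimal input is either uniform or has one dominant symbol and $q-1$ equiprobable ones. As $K\to\infty$, the change occurs at $K=q\ln 2+(1+o(1))\sqrt{2q\ln 2}$. For every $K$, we also give explicit conditions, such as $q\ge 4(K-1)$, under which the uniform input is the only optimum. For a fixed per-user error probability, apart from $K-1$ critical values, we determine the largest rate to within $O(K\ln K/q)$. Finally, we find the leading term of the number of tests required by the best A-channel group-testing design when the number of defectives is large and fixed.

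## I. Introduction

Let $K\ge2$ users share a noiseless channel with input alphabet $[q]=\{1,\dots,q\}$, $q\ge2$. If user $j$ sends $c_{i,j}$ at time $i$, the receiver observes the set
$$Y_i=\{c_{i,1},\dots,c_{i,K}\}.\tag{1}$$
This is the A-channel of Chang and Wolf [2]. It is called *unsourced* when all users have the same codebook and the receiver only has to list the messages, as in Polyanskiy's formulation of random access [3]. It models the outer channel of coded compressed sensing [4].

Lancho, Fengler and Polyanskiy [1] gave finite-blocklength achievability bounds for the unsourced A-channel and applied them to group testing. Their bounds use uniform inputs, and they point out that neither the best input distribution nor the capacity of the A-channel is known in general.

With a common codebook, the question reduces to maximizing the entropy of the set of values taken by $K$ independent and identically distributed (i.i.d.) symbols. The same maximum bounds the rate of separable codes [5]. If multiplicities were also observed, the uniform input would always be optimal, by results of Mateev [6] and of Shepp and Olkin [7]. Without multiplicities, the entropy is not concave in the input. For $K=3$ and $q=2$, it is $0.736$ nats at the uniform input and $0.756$ nats at $(0.7,0.3)$.

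The closest earlier result is due to Bassalygo and Pinsker [8]. They found the maximum up to an error $o(q)$ when $K/q$ has a fixed limit. Uniform inputs attain it if the limit is at most $\ln2$, and inputs with one dominant symbol attain it otherwise. Thus both candidate inputs were known. An error of $o(q)$, however, does not identify the optimum for any given $(K,q)$.

In this paper, we prove that these candidates are exactly optimal, with at most finitely many exceptional pairs (Theorems 1 and 2). The main tool is a non-asymptotic inequality that any two unequal probabilities of an optimal input must satisfy. For large $K$, it forces every symbol either to have the smallest probability or to be present in almost every output. A symbol of the second kind wastes one bit, and an optimal input cannot afford two of them.

We then consider a per-user error probability $\epsilon$ that does not vanish, as in the numerical results of [1]. The usual converse in this setting is Fano's inequality (see, e.g., [9]), which loses a factor $1/(1-\epsilon)$. We prove a converse that is tight to within $O(K\ln K/q)$ outside $K-1$ values of $\epsilon$ (Theorem 3). We also show that, for a large fixed number of defectives, the asymptotic test count obtained in [1] is the best possible for A-channel designs (Corollary 1).

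We do not treat users with separate codebooks. Logarithms are natural unless a base is shown, and $h$ denotes the binary entropy function.

## II. Framework and Capacity

We use the code definition of [1].

**Definition 1 (Code).** An $(M,n,\epsilon)$-code has an encoder $f:[M]\to[q]^n$ and a decoder $g$ that maps $\mathbf Y=(Y_1,\dots,Y_n)$ to a set of $K$ messages. The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$, and user $j$ sends $f(W_j)$. User $j$ is in error if $W_j\notin g(\mathbf Y)$ or if another user has the same message. Under the *per-user* criterion, a given user is in error with probability at most $\epsilon$. Under the *joint* criterion, some user is in error with probability at most $\epsilon$.

Let $M^*(n,\epsilon)$ be the largest admissible $M$, and put
$$C_\epsilon=\limsup_{n\to\infty}\frac{\ln M^*(n,\epsilon)}n,\qquad C(K,q)=\lim_{\epsilon\downarrow0}C_\epsilon .$$
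For a distribution $p$ on $[q]$, let $H_K(p)$ be the entropy of $\{X_1,\dots,X_K\}$, where the $X_j$ are i.i.d. with law $p$. Put $H^*(K,q)=\max_pH_K(p)$. We call $p$ *optimal* if it attains this maximum. The following reduction is standard (compare [1], [10]).

**Proposition 1.** Under either criterion, $C(K,q)=H^*(K,q)/K$.

*Proof:* For the converse it suffices to consider the per-user criterion. Fano's inequality for lists gives $H(W_j|\mathbf Y)\le\ln(2K)+\epsilon\ln M$. The messages are independent, and the $K$ inputs at each time are i.i.d. Hence
$$K\big[(1-\epsilon)\ln M-\ln(2K)\big]\le H(\mathbf Y)\le nH^*(K,q).\tag{2}$$

For achievability, draw the codebook i.i.d. from $p$ and decode by joint typicality. There are $O(M^\ell)$ lists with $\ell$ wrong messages. The joint error therefore vanishes at any rate $R$ with
$$\ell R<\mu_\ell:=I(X_1,\dots,X_\ell;Y\mid X_{\ell+1},\dots,X_K)\quad\text{for all }\ell\in[K].$$
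For i.i.d. inputs, $\mu_\ell/\ell\ge\mu_K/K=H_K(p)/K$ by [1, App. C]. ∎

### A. Uniform Inputs

We write ${K\brace j}$ for the Stirling number of the second kind.

**Theorem 1.** Suppose that
$$q\ge4(K-1),\tag{3}$$
or that
$$K>10\quad\text{and}\quad(q-1)\ln2\ge\frac{(K-2)^2}{K-10}.\tag{4}$$
Then the uniform distribution is the only optimal input, and
$$C(K,q)=\ln q-\frac1K\sum_{j=1}^{K}\binom qj\frac{j!{K\brace j}}{q^K}\ln\Big(j!{K\brace j}\Big).$$

*Proof:* See Appendix A-B. ∎

**Remark 1.** In the notation of [1], this capacity is $I_{K,q}\ln q$. Theorem 1 covers the examples $(K,q)=(5,16)$ and $(50,256)$ of that paper. For $q=256$, it covers every $K\le170$. The right side of (4) equals $K+6+64/(K-10)$.

### B. All Alphabet Sizes

For $0<x\le1/q$, let
$$p^{(x)}=\big(1-(q-1)x,\;x,\dots,x\big).$$
Under this input, a given output consisting of $j$ of the last $q-1$ symbols has probability
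$$u_j(x)=j!{K\brace j}x^K.$$
The same output with the first symbol added has probability
$$v_j(x)=\sum_{i=1}^K\binom Ki\big(1-(q-1)x\big)^ix^{K-i}\,j!{K-i\brace j}.$$
For $0\le s\le1$, define
$$\kappa(s)=-\tfrac12\big[\ln(1-s\ln2)+s\ln2\big].$$
This function increases from $\kappa(0)=0$ to $\kappa(1)=0.244\ldots$

**Theorem 2.** There is an absolute constant $K_0$ such that, for all $K\ge K_0$ and $q\ge2$, every optimal input is a permutation of some $p^{(x)}$. Consequently,
$$C(K,q)=\frac1K\max_{0<x\le1/q}\;\sum_{j=0}^{q-1}\binom{q-1}j\big[-u_j(x)\ln u_j(x)-v_j(x)\ln v_j(x)\big].\tag{5}$$
Moreover, for each $\delta\in(0,1)$ there is $K_1(\delta)$ such that the following hold for all $K\ge K_1(\delta)$ and $q\ge2$.

1. If $K\le q\ln2+(1-\delta)\sqrt{2q\ln2}$, the uniform distribution is the only optimal input.
2. If $K\ge q\ln2+(1+\delta)\sqrt{2q\ln2}$, every optimal input has $x<1/q$ and $|Kx-\ln2|\le\delta$.
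3. If $K\ge q\ln2$, the sum capacity $K\,C(K,q)$ is within $\delta$ of
$$q\ln2-\min\Big\{\frac{(K-q\ln2)^2}{2q},\,\ln2\Big\}-\kappa\Big(\frac{q\ln2}K\Big).\tag{6}$$

*Proof:* See Appendix A-D. ∎

**Remark 2.** By Theorems 1 and 2, formula (5) can fail only if both $K<K_0$ and $q<4(K-1)$. There are finitely many such pairs.

## III. Non-Vanishing Per-User Error

Throughout this section, $C_\epsilon$ refers to the per-user criterion.

A code can trade errors for rate by mapping a fraction $1-x$ of the messages to one idle word. If the remaining codebook resolves up to $m$ active users, the best success probability of this scheme is
$$\alpha_m=\max_{0\le x\le1}x\,\mathbb P[\mathrm{Bin}(K-1,x)\le m-1].$$
We have $0=\alpha_0<\alpha_1<\dots<\alpha_K=1$. The scheme is ALOHA with multipacket reception [11], known in unsourced access as $T$-fold ALOHA [12]. The next theorem shows that, for large alphabets, no code does appreciably better.

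**Theorem 3.** For every $m\in[K]$ and $\theta\in(0,1)$, every $(M,n,\epsilon)$-code satisfies
$$1-\epsilon\le\alpha_{m-1}+2^{K-1}\theta+\binom{K-1}{m-1}\binom{q+m-1}{m}^{n}\Big(\frac K{\theta M}\Big)^m.\tag{7}$$
If $q\ge3$ and $\alpha_{m-1}<1-\epsilon<\alpha_m$, then
$$\frac{H^*(m,q-1)}m\le C_\epsilon\le\frac1m\ln\binom{q+m-1}m,\tag{8}$$
and hence
$$\Big|C_\epsilon-\ln q+\frac{\ln m!}m\Big|\le\frac{1+m\ln m}{q-1}.\tag{9}$$

*Proof:* See Appendix B. ∎

**Remark 3.** For fixed $K$ and $q\to\infty$, the function $C_\epsilon-\ln q$ tends to a staircase away from its jumps. The first jump is at
$$1-\alpha_{K-1}=1-(1-1/K)K^{-1/(K-1)}.$$
This is about $0.095$ for $K=50$ and $0.031$ for $K=200$. Thus, at the value $\epsilon=0.05$ used in [1], we have $C_\epsilon>C(K,q)$ for $K=200$ and all large $q$.

## IV. A-Channel Designs in Group Testing

An A-channel design [1] has $T=nq$ tests in $n$ groups of size $q$. Each of the $N$ items enters exactly one test in each group. The task is to recover a uniformly random set of $d$ defective items. For fixed $d$, the counting bound is $(1+o(1))\,d\log_2N$ tests.

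**Corollary 1.** Fix $d\ge2$ and let $N\to\infty$. Over all choices of $n$ and $q$, the number of tests that an A-channel design needs for vanishing error is $(1+o(1))\,t_d\log_2N$, where
$$t_d=d\ln2\cdot\min_{q\ge2}\frac q{H^*(d,q)}.$$
For all large $d$, the minimum is attained with uniform inputs. As $d\to\infty$,
$$t_d=d+\kappa(1)+o(1).$$

*Proof:* Independent messages are distinct except with probability at most $d^2/N$. The formula for $t_d$ therefore follows from Proposition 1 and from (2), which holds for every $n$ and $q$.

Put $G=q\ln2-H^*(d,q)$, so that we must minimize $G/q$. Let $d\to\infty$.

If $q\ln2\le d$, Theorem 2 gives $G\ge\kappa(1)-o(1)$. It gives $G\ge\ln2-o(1)$ if some optimal input is not uniform.

If $q\ln2>d$, the uniform input is optimal. When $q\ln2/d\to1$, equation (17) in Appendix A-D gives $G\ge\kappa(1)-o(1)$. When this ratio stays away from $1$, the quantity $G/q\ge\ln2-h((1-1/q)^d)$ stays away from $0$.

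Finally, by (17), the choice $q=\lceil d/\ln2\rceil$ gives $G=\kappa(1)+o(1)$. Hence $\min_qG/q=(\kappa(1)+o(1))\ln2/d$. Since $\kappa(1)<\ln2$, both claims follow. ∎

## V. Conclusions

Outside a finite set of pairs $(K,q)$, the capacity of the unsourced A-channel is the one-dimensional maximum (5). In the range of Theorem 1, it equals the uniform-input rate of [1]. We have not settled the remaining small pairs, and the proof gives no practical value of $K_0$. For non-vanishing per-user error, our bounds meet only as $q\to\infty$.

## Appendix A: Proofs of the Capacity Results

### A. Preliminaries

Fix $p$. For $A\subset[q]$, let $p(A)=\sum_{c\in A}p_c$. Let $P_j(A)$ be the probability that the set of values of $j$ i.i.d. samples is exactly $A$, and put $P=P_K$. The number
$$w_j(A)=P_j(A)/j!$$
is the coefficient of $\zeta^j$ in $\prod_{c\in A}(e^{p_c\zeta}-1)$. As a sequence in $j$, it is a convolution of log-concave sequences, so it is log-concave with no internal zeros. We abbreviate $S\cup\{a\}$ to $Sa$.

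We use the standard fact that a nondecreasing likelihood ratio implies stochastic domination.

**Lemma 1.** An optimal $p$ has full support. Suppose that $p$ is optimal and $p_a>p_b$, and put $t=p_b/(1-p_b)$. Then there is $\beta>0$ such that
$$\frac{(1-p_a)^{K-1}\ln(p_a/p_b)}{(1-p_b)^{K-1}-(1-p_a)^{K-1}}\le\ln(e^z-1),\tag{10}$$
where
$$z=\min\{(K-2)t+4\beta,\;2(K-2)t+2\beta\}.$$
The number $\beta$ satisfies:

- (i) $\beta\le p_b/p_a$.
- (ii) $\beta\le16p_b+2^q8^{2-K}$.
- (iii) $\beta\le t/(1-(1-t)^{K-2})$, provided that $K\ge3$, $p_a=\max_cp_c$ and $p_b=\min_cp_c$.

*Proof:* Moving mass $\eta$ to an unused symbol creates new outputs that contribute at least a constant times $\eta\ln(1/\eta)$ to the entropy. The contribution of the old outputs changes by $O(\eta)$. So an optimal $p$ has full support.

*Step 1: the stationarity condition.* For $a\in A$,
$$\partial P(A)/\partial p_a=K\big[P_{K-1}(A)+P_{K-1}(A\setminus\{a\})\big].$$
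Equating the derivatives of $H_K$ in $p_a$ and $p_b$ gives
$$\sum_BP_{K-1}(B)\ln\frac{P(B\cup\{a\})}{P(B\cup\{b\})}=0.$$
Group the terms by $S=B\setminus\{a,b\}$, omit those of zero weight, and put $\omega(S)=P_{K-1}(Sa)-P_{K-1}(Sb)\ge0$. This yields
$$\sum_S\big[P_{K-1}(S)+P_{K-1}(Sb)\big]\ln\frac{P(Sa)}{P(Sb)}=\sum_S\omega(S)\ln\frac{P(Sab)}{P(Sa)}.\tag{11}$$
The weights on the left sum to $(1-p_a)^{K-1}$. Those on the right sum to
$$\Omega=(1-p_b)^{K-1}-(1-p_a)^{K-1}.$$

Since $w_K(Sa)=\sum_{i\ge1}(p_a^i/i!)\,w_{K-i}(S)$, we have $P(Sa)/P(Sb)\ge p_a/p_b$.

For the right side, put $\tau(A)=w_{K-1}(A)/w_K(A)$. Log-concavity gives, for $A=Sa$,
$$\frac{P(Ab)}{P(A)}=\sum_{i\ge1}\frac{p_b^i}{i!}\frac{w_{K-i}(A)}{w_K(A)}\le e^{p_b\tau(A)}-1.$$
Let $\mathbb E_\omega$ denote expectation under $\omega/\Omega$, and define
$$\beta=\mathbb E_\omega[p_b/p(Sa)].$$
The function $z\mapsto\ln(e^z-1)$ is increasing and concave. By Jensen's inequality, (10) will follow from
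$$p_b\,\mathbb E_\omega\,\tau(Sa)\le z.\tag{12}$$

*Step 2: a description of $\omega$.* We have
$$\omega(S)=(K-1)!\int_{p_b}^{p_a}\sum_{i\ge0}\frac{u^i}{i!}\,w_{K-2-i}(S)\,du.$$
Put $r=1-p_a-p_b$. Then $\omega/\Omega$ is a mixture, over $u\in[p_b,p_a]$, of the law of $S$ in the following experiment. Draw $K-2$ independent samples, each equal to $a$ with probability $u/(r+u)$ and to $c\notin\{a,b\}$ with probability $p_c/(r+u)$. Let $S$ be the set of their values other than $a$. We write $\mathbb E_u$ for expectation in this experiment.

For any fixed $S$, the probability that one sample lies in $Sa$ is
$$\frac{p(S)+u}{r+u}\le\frac{p(Sa)}{1-p_b},\tag{13}$$
because the left side is nondecreasing in $u$.

Call a sample *redundant* if it equals $a$ or equals another sample. Let $Z$ be the number of redundant samples. Deleting a redundant sample does not change $S$. Conditioning on the other samples and applying (13), we obtain
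$$\mathbb E_u\Big[\frac Z{p(Sa)}\Big]\le\frac{K-2}{1-p_b}.\tag{14}$$

*Step 3: comparison of $\tau$ with $Z$.* We claim that
$$\tau(Sa)\,p(Sa)\le\min\big\{\mathbb E_u[Z|S]+4,\;2\,\mathbb E_u[Z|S]+2\big\}.\tag{15}$$
Together with (14), this proves (12).

Consider $K$ samples from $p$, conditioned to have value set $A=Sa$. A given sample shares its value with another one with probability $P_{K-1}(A)p(A)/P(A)$. So $\tau(A)p(A)$ is the expected number of such samples. Their number is at most
$$2(K-|A|)=2(K-1-|S|).$$
Since $Z\ge K-2-|S|$, the second bound in (15) follows.

The first bound is clear if $S=\emptyset$, because then $Z=K-2$. Otherwise, take $j\ge|S|$ samples from $p$, conditioned to have value set $S$. Let $N_c$ be the multiplicity of $c\in S$, and put $s_j=\sum_{c\in S}\mathbb P[N_c=1]$. For $i\ge1$,
$$\mathbb P[N_c=i]\propto\frac{p_c^i}{i!}\,w_{j-i}(S\setminus\{c\}).$$
By log-concavity, $N_c$ increases stochastically with $j$. (This is a special case of Efron's monotonicity theorem [13].) Hence $s_j$ is nonincreasing, while $j+s_j=\sum_c\mathbb E\max\{N_c,2\}$ is nondecreasing. Thus
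$$s_j-1\le s_{j+1}\le s_j.$$

Let $J$ count the samples lying in $S$ among the $K$ samples conditioned to have value set $Sa$. Let $J'$ be the corresponding count in the experiment of Step 2, given $S$. Then
$$\mathbb P[J=j]\propto w_j(S)\frac{p_a^{K-j}}{(K-j)!}\quad(j\le K-1),$$
$$\mathbb P[J'+2=j]\propto w_{j-2}(S)\frac{u^{K-j}}{(K-j)!}\quad(j\le K).$$
The ratio of the second law to the first is nondecreasing in $j$, by log-concavity and $u\le p_a$. Therefore
$$\mathbb Es_J\ge\mathbb Es_{J'+2}\ge\mathbb Es_{J'}-2.$$
Now $\tau(Sa)p(Sa)\le K-\mathbb Es_J$ and $\mathbb E_u[Z|S]=K-2-\mathbb Es_{J'}$. This proves (15).

*Step 4: the bounds on $\beta$.* Bound (i) follows from $p(Sa)\ge p_a$.

For (ii), note that $p_b<1/2$. By (13), each set $S$ with $p(Sa)\le1/16$ has probability at most $8^{2-K}$. On these sets we use $p_b/p(Sa)\le1$. On the others, $p_b/p(Sa)\le16p_b$.

For (iii), fix $u$ and put $\pi=1-(1-t)^{K-2}$. Every $c\notin\{a,b\}$ satisfies $\pi_c:=\mathbb P_u[c\in S]\ge\pi$. Let $\xi$ be an independent Bernoulli$(\pi)$ variable, and put $V=p(S)+p_a\xi$. Expanding the numerator of $V/V$ on the event $V>0$ gives
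$$1\ge\pi p_a\,\mathbb E_u\Big[\frac1{p(Sa)}\Big]+\sum_{c\ne a,b}\pi_cp_c\,\mathbb E_u\Big[\frac1V\,\Big|\,c\in S\Big].\tag{16}$$

Condition on $c\in S$. Take a Bernoulli$(\pi_c)$ variable $\xi'\ge\xi$, with the pair independent of the samples. If $\xi'=1$, put $S'=S$. If $\xi'=0$, form $S'$ by redrawing every sample equal to $c$ from the sampling law conditioned to avoid $c$. Then $S'$ has the unconditioned law of $S$. In both cases $V\le p(S'a)$, because $p_c\le p_a$.

Each conditional expectation in (16) is therefore at least $\mathbb E_u[1/p(Sa)]$. It follows that
$$1\ge\pi(1-p_b)\,\mathbb E_u[1/p(Sa)],$$
and averaging over $u$ gives $\beta\le t/\pi$. ∎

### B. Proof of Theorem 1

Suppose that an optimal $p$ is not uniform. Apply Lemma 1 with $p_a$ largest and $p_b$ smallest. Then $t\le1/(q-1)$, and the left side of (10) is positive.

Assume (4), and put $y=(K-2)t$. Then
$$y\le\frac{K-10}{K-2}\ln2.$$
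The function $y/(1-e^{-y})$ is increasing, so (iii) gives
$$\beta\le\frac{y}{(K-2)(1-e^{-y})}\le\frac{2\ln2}{K-2}.$$
Hence $z\le y+4\beta\le\ln2$. The right side of (10) is then at most $0$, a contradiction.

Now assume (3), and put $\rho=p_a/p_b>1$. By (i), $z\le1/2+2/\rho$. Since $1-p_a\ge(q-1)p_b$ and $(K-1)/(q-1)\le1/3$,
$$\Big(\frac{1-p_b}{1-p_a}\Big)^{K-1}\le\Big(1+\frac{\rho-1}{q-1}\Big)^{K-1}\le e^{(\rho-1)/3}.$$
Thus (10) implies
$$L(\rho):=\frac{\ln\rho}{e^{(\rho-1)/3}-1}\le\ln\big(e^{1/2+2/\rho}-1\big)=:R(\rho).$$
The function $R$ is decreasing. So is $L$, being the product of the positive decreasing functions $\ln\rho/(\rho-1)$ and $(\rho-1)/(e^{(\rho-1)/3}-1)$. Direct evaluation gives the following bounds.

| $\rho$ | 1 | 1.3 | 1.8 | 2.5 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $L\ge$ | | 2.49 | 1.92 | 1.41 | 1.15 | 0.806 | 0.57 | 0.41 | 0.30 | 0.22 | 0.120 | 0.08 |
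| $R\le$ | 2.42 | 1.90 | 1.39 | 0.99 | 0.794 | 0.55 | 0.38 | 0.27 | 0.18 | 0.111 | 0.02 | 0 |

Each entry for $L$ exceeds the entry for $R$ in the preceding column. Hence $L>R$ on $(1,11]$. For $\rho>11$ we have $L>0>R$. This is again a contradiction.

Finally, under the uniform input, each output of size $j$ has probability $j!{K\brace j}/q^K$. This gives the formula for the capacity. ∎

### C. The Entropy of Equiprobable Symbols

**Lemma 2.** Suppose that $m\ge1$ symbols each have probability $x$, where $mx\le1$. Let $K\to\infty$ with $Kx\to\ln2$. Then the set of these symbols that occur among $K$ samples has entropy
$$m\,h\big((1-x)^K\big)-\kappa(mx)+o(1).$$

*Proof:* Put $\pi=(1-x)^K$, so that $\pi\to1/2$. Let $U$ count the absent symbols among the $m$, and let $B\sim\mathrm{Bin}(m,\pi)$. By exchangeability, the entropy equals
$$m\,h(\pi)-D(P_U\|P_B).$$
Passing to a subsequence, we may assume that $mx\to s$ and that $m$ is either constant or tends to infinity. If $m$ is constant, the multiplicities converge to independent Poisson variables. The divergence then tends to $0=\kappa(0)$.

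Let $m\to\infty$. We first show that $U$ is a sum of independent Bernoulli variables, as in the classical occupancy problem [14]. With no samples, its generating function is $\zeta^m$. One more sample replaces a generating function $F$ by
$$F+x(1-\zeta)F'=x(1-\zeta)^{1+1/x}\frac d{d\zeta}\big[(1-\zeta)^{-1/x}F\big].$$
Suppose that $F$ has degree $k$ and only real zeros, which are necessarily nonpositive. By Rolle's theorem, the new polynomial has at least $k-1$ real zeros. Its degree is at most $k$, so all its zeros are real. By induction, the generating function of $U$ factors into Bernoulli generating functions.

Put $v=m\pi(1-\pi)$. Both $U$ and $B$ have mean $m\pi$, and
$$\frac{\operatorname{Var}U}v=1+\frac{m(m-1)}v\big[(1-2x)^K-(1-x)^{2K}\big]\longrightarrow\sigma^2:=1-s\ln2>0.$$

We use the following local limit theorem (see [15]). If $X$ is a sum of independent Bernoulli variables, with mean $\mu$ and standard deviation $\lambda$, then
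$$\sup_j\big|\lambda\,\mathbb P[X=j]-\varphi((j-\mu)/\lambda)\big|=O(1/\lambda),$$
where $\varphi$ is the standard normal density.

Apply it to $U$ and $B$. The variable $\Lambda=\ln(P_U(U)/P_B(U))$ then converges in law to the log-likelihood ratio of $\mathcal N(0,\sigma^2)$ against $\mathcal N(0,1)$, under the former. The mean of this limit is
$$\tfrac12(\sigma^2-1-\ln\sigma^2)=\kappa(s).$$

It remains to check uniform integrability. The negative part of $\Lambda$ is controlled by $\mathbb P[\Lambda<-y]\le e^{-y}$. For the positive part, the local limit theorem gives $P_U(j)=O(m^{-1/2})$. The standard lower bound on binomial probabilities gives
$$P_B(j)\ge(2m)^{-1/2}e^{-mD(j/m\|\pi)}\ge(2m)^{-1/2}e^{-(j-m\pi)^2/v}.$$
Thus $\Lambda\le O(1)+(U-m\pi)^2/v$. The right side is bounded in $L^2$, since $U$ is a Bernoulli sum. ∎

### D. Proof of Theorem 2

It suffices to consider an arbitrary sequence of triples $(K,q,p)$ with $K\to\infty$ and $p$ optimal. We may pass to subsequences. If (4) holds, Theorem 1 applies. We may therefore assume that $q\ln2\le K+8$, and in particular that $q\le2K$.

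Put
$$G(p)=q\ln2-H_K(p),\qquad G_c=\ln2-h\big((1-p_c)^K\big),$$
$$s=\min\Big\{1,\frac{q\ln2}K\Big\},\qquad\Delta=\frac{(K-q\ln2)^2}{2q}.$$
Subadditivity of entropy gives $G(p)\ge\sum_cG_c$.

*Step 1: two candidate inputs.* Suppose that $K/q\to\ln2$. Then
$$(1-1/q)^K=\tfrac12\exp\big(-(K-q\ln2+O(1))/q\big).$$
Using $\ln2-h(\pi)\sim2(\pi-\frac12)^2$ and Lemma 2, we obtain
$$G(\mathrm{unif})=(1+o(1))\Delta+\kappa(1)+o(1).\tag{17}$$

If $K\ge q\ln2$, the value $x=1-2^{-1/K}$ is at most $1/q$. Lemma 2, applied to the last $q-1$ symbols, gives $G(p^{(x)})\le\ln2+\kappa(s)+o(1)$. If $q\ln2-8\le K<q\ln2$, then (17) gives $G(\mathrm{unif})=\kappa(1)+o(1)$. In both cases the optimal $p$ satisfies
$$\sum_cG_c\le G(p)\le\ln2+\kappa(s)+o(1).\tag{18}$$

*Step 2: the smallest probability.* Let $p_b=\min_cp_c$. We claim that $\limsup Kp_b\le\ln2$.

Otherwise, along a subsequence, every $G_c$ is at least a fixed $\eta>0$. By (18), $q$ is bounded, so $\kappa(s)\to0$. The most likely symbol has probability at least $1/q$, so its term $G_c$ tends to $\ln2$. Adding the term of any other symbol contradicts (18).

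*Step 3: all other probabilities.* Let $p_a>p_b$. By Lemma 1(ii),
$$\beta\le16p_b+2^{6-K}\to0.$$
Hence $z\le\ln2+o(1)$, and the right side of (10) is at most $o(1)$, uniformly in $a$.

Since $\ln(p_a/p_b)\ge(p_a-p_b)/p_a$ and $\Omega\le(K-1)(p_a-p_b)$, the left side of (10) is at least
$$\frac{(1-p_a)^{K-1}}{(K-1)p_a}.$$
This can tend to zero only if $Kp_a\to\infty$. Thus every symbol with $p_a>p_b$ has $G_a=\ln2-o(1)$.

Because $\kappa(s)\le\kappa(1)<\ln2$, inequality (18) allows at most one such symbol. So $p$ is a permutation of some $p^{(x)}$ for all large $K$. This proves (5).

*Step 4: the transition.* Suppose first that $p$ is uniform. By Step 2, $K/q\to\ln2$, so $s\to1$. Then (17) and (18) give
$$\Delta\le\ln2+o(1),\qquad G(p)=\Delta+\kappa(s)+o(1).\tag{19}$$

Suppose instead that $p$ has a dominant symbol $a$. By Step 3 and (18),
$$(q-1)G_b\le\kappa(s)+o(1).$$
This forces $G_b\to0$ if $q\to\infty$. It also does so if $q$ is bounded, because then $s\to0$. Hence $Kx\to\ln2$ and $(q-1)x=s+o(1)$.

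The indicator of $a$ has entropy $o(1)$. Lemma 2 therefore gives $G(p)\ge\ln2+\kappa(s)-o(1)$, which matches (18). If $\Delta$ stayed below a constant smaller than $\ln2$, we would have $K/q\to\ln2$, and the uniform input would be strictly better by (17). Consequently,
$$\Delta\ge\ln2-o(1),\qquad G(p)=\ln2+\kappa(s)+o(1).\tag{20}$$

Statements 1–3 follow from (19), (20) and $Kx\to\ln2$. ∎

## Appendix B: Proof of Theorem 3

### A. A Bound for Birth Chains

**Lemma 3.** Let $0\le k\le K$ and $1\ge\gamma_0\ge\dots\ge\gamma_k=0$. A chain starts at $0$ and, at each step, moves from $j$ to $j+1$ with probability $\gamma_j$. The probability that it moves at step $K$ is at most $\alpha_k$.

*Proof:* We first show that $\alpha_j/j$ is nondecreasing for $j\in[K]$, a fact known for multipacket reception [16]. For $j<K$, a maximizer $x$ in the definition of $\alpha_j$ lies in $(0,1)$. With $B\sim\mathrm{Bin}(K-1,x)$, the derivative vanishes when
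$$\mathbb P[B\le j-1]=j\,\mathbb P[B=j].$$
Thus $\alpha_{j+1}\ge x\,\mathbb P[B\le j]=(1+1/j)\alpha_j$.

The lemma is trivial for $k=0$. By decreasing $k$ if necessary, we may assume that $\gamma_{k-1}>0$. Let $T_j$ be the step at which the $j$th move occurs. The probability to be bounded is
$$\sum_{j=1}^k(\gamma_{j-1}-\gamma_j)\,\mathbb P[T_j>K-1].\tag{21}$$

Perform the steps at the points of a Poisson process of rate one. The $j$th move then occurs at time $\sum_{i<j}E_i/\gamma_i$, where the $E_i$ are independent unit exponentials. Write this time as $\Gamma/X_j$, where
$$\Gamma=\sum_{i<j}E_i,\qquad\frac1{X_j}=\sum_{i<j}\frac{E_i/\Gamma}{\gamma_i}.$$
The vector $(E_i/\Gamma)_{i<j}$ is uniform on the simplex and independent of $\Gamma$. So $X_j\in(0,1]$ is independent of $\Gamma$, and
$$\mathbb E[1/X_j]=\frac1j\sum_{i<j}\frac1{\gamma_i}.$$

For every $y>0$,
$$\sum_{\ell\ge0}\frac{e^{-y}y^\ell}{\ell!}\,\mathbb P[T_j>\ell]=\mathbb P[\Gamma>yX_j]=\sum_{\ell\ge0}\frac{e^{-y}y^\ell}{\ell!}\,\mathbb P[\mathrm{Bin}(\ell,X_j)\le j-1].$$
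Comparing coefficients at $\ell=K-1$ gives
$$\mathbb P[T_j>K-1]=\mathbb P[\mathrm{Bin}(K-1,X_j)\le j-1]\le\alpha_j\,\mathbb E[1/X_j]\le\frac{\alpha_k}k\sum_{i<j}\frac1{\gamma_i}.$$
Insert this in (21) and exchange the sums. Since $\sum_{j>i}(\gamma_{j-1}-\gamma_j)=\gamma_i$, the result is $\alpha_k$. ∎

### B. Converse

Represent $f(w)$ by its $q\times n$ indicator matrix $\mathbf c(w)$. The integer sum $\sum_j\mathbf c(W_j)$ determines $\mathbf Y$, so we may regard $g$ as a function of this sum. A sum of $m$ such matrices takes at most $\binom{q+m-1}m^n$ values.

For a sum $\mathbf z$ of $j$ codewords, define
$$\mathcal L_j(\mathbf z)=\Big\{w:\ \mathbb P\Big[w\in g\Big(\mathbf z+\sum_{i=1}^{K-j}\mathbf c(W_i')\Big)\Big]\ge\theta\Big\},$$
where the $W_i'$ are fresh independent messages. Since $g$ outputs $K$ messages, $|\mathcal L_j(\mathbf z)|\le K/\theta$. We define two exceptional events.

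Let $\mathcal E_1$ be the event that $W_K\in g(\mathbf Y)$ but, for some $I\subset[K-1]$,
$$W_K\notin\mathcal L_{|I|+1}\Big(\mathbf c(W_K)+\sum_{i\in I}\mathbf c(W_i)\Big).$$
For a fixed $I$, conditioning on $W_K$ and $(W_i)_{i\in I}$ shows that this has probability at most $\theta$. Hence $\mathbb P[\mathcal E_1]\le2^{K-1}\theta$.

Call a message sequence $(x_1,\dots,x_m)$ *peelable* if
$$x_j\in\mathcal L_j\big(\mathbf c(x_1)+\dots+\mathbf c(x_j)\big)\quad\text{for every }j\in[m].$$
Given the total sum, there are at most $K/\theta$ choices for $x_m$. After subtracting $\mathbf c(x_m)$, the same holds for $x_{m-1}$, and so on. There are therefore at most $\binom{q+m-1}m^n(K/\theta)^m$ peelable sequences.

Let $\mathcal E_2$ be the event that $W_1,\dots,W_K$ contains a peelable subsequence of length $m$ ending in $W_K$. Its probability is at most the last term of (7).

Now scan an infinite i.i.d. message sequence $W_1,W_2,\dots$ and accept messages as follows. Suppose that $x_1,\dots,x_j$ have been accepted. If $j=m-1$, accept nothing further. Otherwise, accept the next message $w$ if
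$$w\in\mathcal L_{i+1}\big(\mathbf c(w)+\mathbf c(x_1)+\dots+\mathbf c(x_i)\big)\quad\text{for all }0\le i\le j.$$

The set of acceptable messages can only shrink as $j$ grows. Given the whole accepted sequence, the waiting times are therefore independent geometric variables with nonincreasing parameters. By Lemma 3, $W_K$ is accepted with probability at most $\alpha_{m-1}$.

Suppose that $W_K\in g(\mathbf Y)$ and that $\mathcal E_1$ does not occur. Then $W_K$ passes every list test formed from earlier messages. It is accepted unless $m-1$ messages have been accepted already, and in that case $\mathcal E_2$ occurs. This proves (7).

If $\alpha_{m-1}<1-\epsilon$, fix $\theta$ with $2^{K-1}\theta<1-\epsilon-\alpha_{m-1}$. Letting $n\to\infty$ in (7) gives the upper bound in (8).

### C. Achievability and Evaluation

Let $x$ attain $\alpha_m$. Let $p$ be optimal for $m$ users on the alphabet $[q-1]$, and fix $0<R<H^*(m,q-1)/m$. Among $M=\lceil e^{nR}\rceil$ messages, give $\lfloor xM\rfloor$ of them i.i.d. codewords drawn from $p$. Map the others to the constant word $(q,\dots,q)$. Call a user *active* if its message is of the first kind. Message collisions have vanishing probability.

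The receiver deletes the symbol $q$ from every output. With $j$ active users, the average output size converges in probability to
$$\sum_c\big(1-(1-p_c)^j\big).$$
Since $q\ge3$ and $p$ has full support, this is strictly increasing in $j$. So the receiver learns $j$ with probability tending to one.

If $j\le m$, the receiver superimposes $m-j$ randomly chosen active codewords and applies the $m$-user decoder of Proposition 1. It then pads the list to size $K$. A given user succeeds with probability at least $\alpha_m-o(1)$. Some fixed choice of the codebook and of the receiver's randomness does at least as well. This proves the lower bound in (8).

To obtain (9), first note that
$$\frac1m\ln\binom{q+m-1}m\le\ln q-\frac{\ln m!}m+\frac{m-1}{2q}.$$
For the other direction, there are at most $m!\,m^{m-j}$ surjections from $[m]$ onto a set of size $j$. Under uniform inputs on $[q-1]$, we have $\mathbb E[m-|Y|]\le\binom m2/(q-1)$. Hence
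$$\frac{H^*(m,q-1)}m\ge\ln(q-1)-\frac{\ln m!}m-\frac{(m-1)\ln m}{2(q-1)}.$$
Together with $\ln(q-1)\ge\ln q-1/(q-1)$, these estimates give (9). ∎
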